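# Exponential smoothed complexity of exact and truncated EM for Gaussian mixture models

Claude

*Autonomous unpublished manuscript*

## Abstract

$k$-means, its truncated generalization $k$-means-$C'$, and EM for Gaussian mixture models (GMMs) with a shared variance form one family of algorithms. The member $C'=1$ has polynomial smoothed complexity. We show that this guarantee is lost as soon as a data point may use a second cluster, even on the real line. (A) For every fixed $C'\ge2$, and for exact EM, there are smoothed instances of polynomial size with $C$ clusters on which $C^{\Omega(C)}$ iterations are needed to get within one nat of the final objective. (B) Exact EM started at random data points can be exponentially slow on a polynomial-size sample from a well-separated GMM, although the same run eventually finds every component. (C) With learned mixing proportions, an exponential bound persists when every update suffers adversarial errors of inverse-polynomial size.

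## 1. Introduction

An iterative clustering algorithm is judged by the solution it reaches and by the time it takes to get there. The second question is well understood for $k$-means, and much less so for its probabilistic relatives.

*$k$-means.* Lloyd's algorithm can take exponentially many iterations (Vattani, 2011), but the bad instances are fragile. In the smoothed model, an adversary chooses $N$ points in $[0,1]^D$ and the initial centers, and each point is then perturbed by Gaussian noise of standard deviation $\delta$. The expected number of iterations is polynomial in $N$ and $1/\delta$ (Manthey and Röglin, 2009, Thm. 4, for $D=1$; Arthur et al., 2009, in general).

*GMM.* We consider data $y_1,\dots,y_N\in\mathbb R$, centers $\mu_1,\dots,\mu_C$, proportions $\pi_c$ and a shared variance $s=\sigma^2$. With $\kappa(x)=e^{-x^2/2s}$ and $p(y)=\sum_c\pi_c\kappa(y-\mu_c)\le1$, the log-likelihood per data point is
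$$\mathcal L=-\tfrac12\log(2\pi s)+\tfrac1N\sum_n\log p(y_n).\tag{1}$$
A superscript $+$ denotes the next iterate.

> **Algorithm 1** ($k$-means-$C'$; Lücke and Forster, 2019). Let $\pi_c=1/C$ and repeat:
> 1. For each $n$, select the set $\mathcal K^{(n)}$ of the $C'$ centers nearest to $y_n$.
> 2. Set $q_c(y_n)\propto\pi_c\kappa(y_n-\mu_c)$ on $\mathcal K^{(n)}$ and zero elsewhere, with $\sum_cq_c(y_n)=1$.
> 3. Set $\mu_c^+=\sum_nq_c(y_n)y_n/\sum_nq_c(y_n)$ and $s^+=\frac1N\sum_{n,c}q_c(y_n)(y_n-\mu_c^+)^2$.

Ties are broken arbitrarily, and an unselected center stays in place. The case $C'=1$ is $k$-means. The case $C'=C$ is exact EM with *fixed* proportions. For exact EM we also treat *learned* proportions, $\pi_c^+=\frac1N\sum_nq_c(y_n)$.

The free energy $\mathcal F$ is (1) with $p(y_n)$ restricted to $\mathcal K^{(n)}$. It never decreases, and it equals $\mathcal L$ for exact EM. At all times $t\ge1$, Jensen's inequality and $p\le1$ give
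$$-\log C-\tfrac12\log(2\pi e s_t)\le\mathcal F_t\le\mathcal L_t\le-\tfrac12\log(2\pi s_t).\tag{2}$$
EM need not terminate, so we measure its *settling time*: the first $t$ at which $\mathcal F_t$ is within $1$ of its limit.

**Related Work and Our Contribution.** Lücke and Forster (2019) proposed using their link between $k$-means and GMMs to transfer running-time results, naming the smoothed analysis of Arthur et al. as an example. We show that this transfer fails already at $C'=2$.

Several negative results for EM are known. Jin et al. (2016) show convergence to bad critical points. Xu et al. (2024) and Zhang et al. (2026) prove delays exponential in the dimension for population gradient EM. A recent preprint (arXiv:2612.34252) finds saddle points of univariate population EM whose instability is exponentially weak, and shows that sampling noise can turn them into local maxima. These delays concern population dynamics with exponentially small forces. We know of no earlier superpolynomial lower bound for EM on smoothed data.

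In our construction every instability has inverse-polynomial strength, which is why it survives noise. The delay arises because waiting times compound. That principle is due to Du et al. (2017), who built an artificial objective for gradient descent. The splitting of coinciding centers at a critical variance goes back to Rose et al. (1990), and Eisner illustrates the resulting plateau when the variance is learned. Near ties serve as triggers in the $k$-means lower bounds of Arthur and Vassilvitskii (2006) and Vattani (2011). We show that the variance update of EM can drive such a cascade by itself. The main results are Corollaries 1 and 2 and Proposition 7.

## 2. Merging and splitting of cluster centers

For exact EM and $x\in\mathbb R$, let $\nu_x$ be the distribution on the data points with
$$\nu_x(y_n)\propto\kappa(y_n-x)/p(y_n).$$
Write $N\,G(x)$ for the normalizing sum. Let $M(x)$, $V(x)$ and $V_3(x)$ be the mean, variance and third central moment of $\nu_x$.

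**Proposition 1.** For exact EM, $\mu_c^+=M(\mu_c)$, and learned proportions obey $\pi_c^+=\pi_cG(\mu_c)$. Moreover,
$$M'=V/s,\qquad M''=V_3/s^2,\qquad(\log G)'(x)=(M(x)-x)/s.\tag{3}$$
For every $C'$,
$$\tfrac1N\sum_n\min_c(y_n-\mu_c^+)^2\le s^+\le\tfrac1N\sum_{n,c}q_c(y_n)(y_n-\mu_c)^2.\tag{4}$$

**Proof.** The first two identities restate the updates. The $\nu_x$ form an exponential family with natural parameter $x/s$, and differentiation gives (3). The lower bound in (4) is immediate. The upper bound holds because $\mu_c^+$ minimizes the weighted squared error. □

In particular, distinct centers stay distinct and keep their order. If a tight group of centers shares data of variance $v$, its spread is multiplied by about $v/s$ in each iteration. The group contracts while $s>v$ and must undo all of this contraction before it can split. We will arrange that each split lowers $s$ just enough to let the next group expand.

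## 3. A cascade of plateaus in EM for GMMs

This section treats exact EM with either fixed or learned proportions. Let $m$ be a large even integer. Asymptotic notation refers to $m\to\infty$ and is uniform over iterations. Put
$$g=\epsilon=m^{-3},\quad\beta=m^{-6},\quad\eta=m^{-8},\quad\rho=m^{-10},\quad\gamma=m^{-14},$$
$$a=2m^2,\quad H=m^{22},\quad w=1/(2H^2),\quad W=w/\epsilon,\quad N=m^{110}.$$

*The instance.* For $j=1,\dots,m$ let $v_j=j(1+g)$, and define $R_j>0$ by $\epsilon(1-\epsilon)R_j^2=v_j$. Gadget $j$ has four sites, with positions measured from its origin $20jH$:

| site | position | weight |
|---|---|---|
| $A$ | $-\epsilon R_j$ | $W-w$ |
| $B$ | $(1-\epsilon)R_j$ | $w$ |
| $Y$ | $H$ | $w$ |
| $Z$ | $3H-2\eta$ | $w$ |

The *switch* $\{A,B\}$ has mean $0$ and variance $v_j$. The *load* $\{Y,Z\}$ adds about $1$ to $s$ while a single center covers it. A *background* site at the global origin carries the remaining weight. A site's letter also denotes its data points.

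A data set is *regular* if each point is within $\rho$ of its site, and each site holds $N$ times its weight in points, up to a factor $1\pm\rho/H$.

A start is *regular* if:

- $C\le N$, $\pi_c=1/C$ and $1\le s_0\le m^7$;
- every center is within $\rho$ of the background or of a site $A$;
- the background has at least one center;
- each site $A$ has between $4$ and $2m$ centers, pairwise at least $\gamma$ apart.

We assume regular data and a regular start throughout this section.

*Shielding.* A quantity is *negligible* if it is $e^{-\Omega(m)}$. A center is *sound* if $\pi_c\ge e^{-\sqrt m}$. With fixed proportions all centers are sound. With learned proportions, a center with responsibility $m^{-O(1)}$ for some point is sound after the update.

A sound center $\mu$ *shields* a point $y$ from a position $x$ if $(y-x)^2-(y-\mu)^2\ge m^8/2$. Then
$$\kappa(y-x)/p(y)\le\exp\big(\sqrt m-m^8/(4s)\big).$$
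For $s\le m^7$, a center at $x$ therefore has negligible responsibility for $y$. The mass $\nu_x(y)$ is also negligible in two cases: if $x$ is within $2a$ of a data point, since then $NG(x)\ge e^{-8m^4/s}$; or if $x$ is a center with responsibility at least $1/2$ for some point. Every $x$ used below is of one of these kinds.

In all states below, each gadget keeps its centers in $[-a,3H]$, and at least one is sound. The proof of Proposition 4 verifies $s\le m^7$ inductively. Each gadget and the background are thus shielded from the centers of the others. In particular, the background centers stay within $2\rho$ of $0$, and one is sound. Negligible terms cannot pull a very tight group apart: by (3), they only perturb the *factor* by which its gaps are multiplied.

*The switch estimate.* Suppose $s\ge1/3$. Suppose the switch is shielded from all centers outside an interval $J\subset[-a,a]$ of length $\lambda\le2\beta$. For $x,\mu\in J$ and a switch point $y$, we have $\kappa(y-\mu)/\kappa(y-x)=1+O(a\lambda)$. Hence $\nu_x$ is uniform on the switch up to such a factor. We have $a\beta=o(g)$, and the average of $|y|$ over the switch is $O(1/m)$. So $\nu_x$ conditioned on the switch has
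$$\text{mean }O(m\lambda+\rho),\qquad\text{variance }(1+o(g))v_j,\qquad\text{third central moment}\ge1.\tag{5}$$
The last moment is in fact $(1+o(1))\epsilon R_j^3$.

*States.* Let $z$ be the rightmost center of a gadget, and call the others *inner*. Let $\ell$ and $u$ be the leftmost and rightmost inner centers. Put $b=u-\ell$, and let $d$ be the distance from $u$ to the next inner center. A gadget is

- *waiting* if all its centers are sound, $z\in[\epsilon H,3H]$, and the inner centers lie in $[-\beta,2\eta]$ with proportions within a factor $2$ of each other;
- *armed* if it is waiting and $b\le\eta/4$, $u\le\eta/2$ and $z\le2H-7\eta/8$;
- *released* if $u$ and $z$ are sound and within $2\rho$ of $Y$ and $Z$ respectively, and the remaining centers lie in $[-a,a]$, at least one of them sound.

**Proposition 2.** At time $1$ every gadget is armed, with $b\le3m\rho$ and $d/b\ge\gamma/(2\rho)$. Its inner proportions agree up to a factor $1+o(1)$.

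**Proof.** At time $0$, the center $z$ leads by at least $\gamma$, and $\gamma H=m^8$. So $z$ shields the load from $[\ell,u]$. Apply (5) with $\lambda=2\rho$. The new inner centers are $O(m\rho)$, and (3) gives $b^+\le3m\rho$. Since $M$ is convex on $[\ell,u]$, the ratio $d/b$ does not decrease.

All centers of the gadget receive asymptotically equal shares of the switch. The center $z$ also receives the load, whose mean is within $3\rho$ of $2H-\eta$. Thus $\epsilon H\le z^+\le2H-\eta+4\rho$. □

**Proposition 3.** Let gadget $j$ be waiting at a time $t\ge1$. Then $s\ge1/3$, and $z^+$ is sound and lies in $[2H-\eta-4\rho,3H]$. Furthermore:

(a) If the gadget is armed, then $b^+=(1+o(g))\,b\,v_j/s$ and $d^+/b^+\ge d/b$. The new inner centers are within $b^++3\rho$ of $0$, and $z^+\le2H-\eta+4\rho$.

(b) If $u^+\le2\eta$, then $b$ and $d$ are multiplied by at least $(1-o(g))v_j/s$, and $\ell^+\ge-\beta$. The log-ratio of any two inner proportions changes by at most $6\beta b$.

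(c) If $u^+>2\eta$, $d\ge\gamma$ and $s\le j(1+g/2)$, then the gadget is released at time $t+3$ and at all later times.

**Proof.** One of $Y,Z$ is at distance at least $H-1$ from every center, so (4) gives $s\ge1/3$. The inner centers shield the switch from $z$, so (5) applies. The center $z$ shields $Z$ from them. It therefore receives $Z$ and some part of $Y$, which proves the claims on $z^+$.

For an inner center, let $n_c$ be its total responsibility for the switch, and let $\tilde\mu_c$ be the corresponding weighted mean. The $n_c$ are within a factor $3$ of each other. The $n_c$-weighted average of the $\tilde\mu_c$ is negligibly far from the switch mean, hence within $3\rho$ of $0$.

(a) The site $Y$ is nearer to $z$ than to $u$ by at least $3\eta/8$, and $\eta H=m^{14}$. So $z$ shields the whole load from $[\ell,u]$. The claims follow from (3), (5) and the weighted average just computed.

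(b) For $x\in[\ell,u]$ put $\omega=\nu_x(Y)$. Since $M(x)\le2$, we have $\omega\le1/2$. Decomposing the variance gives
$$V(x)\ge(1-\omega)(1-o(g))v_j+\omega(1-\omega)H^2/4\ge(1-o(g))v_j.\tag{6}$$
With (3), this proves the claims on $b$ and $d$.

Because $Y$ lies to the right, $\tilde\mu_c\le\mu_c^+\le2\eta$ up to a negligible error. There are at most $2m$ inner centers with comparable $n_c$, so their average forces $\tilde\mu_c\ge-O(m\eta)$. Hence $\ell^+\ge-\beta$. Finally $|M(x)-x|\le2\beta$ on $[\ell,u]$, and the last identity in (3) bounds the change of proportions.

(c) At time $t$, the center $u$ shields $Y$ from the other inner centers. By (5) these move to positions $O(m\beta)$. All inner centers retain proportions $m^{-O(1)}$, and $u^+\le H+2\rho$. Also $d^+\ge\gamma$: this is clear if $u^+\ge2$, and otherwise it follows from (6).

At time $t+1$, the center $u>2\eta$ therefore shields $Y$ both from $z$ and from the other inner centers. So $z$ moves to within $2\rho$ of $Z$, and $u$ moves into $[\epsilon H/2,H+2\rho]$. The others stay in $[-a,a]$. Since $\epsilon R_j\ge m^{-3/2}$, the center nearest to $A$ is $\ell$. Its responsibility there is at least $\pi_\ell$, so it remains sound.

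At time $t+2$, the switch is shielded from $u$ and $z$. The site $Y$ is shielded from every center except $u$, and $Z$ from every center except $z$. The next state is therefore released. The same three shieldings hold in every released state, so release is permanent. □

**Proposition 4.** For all $t\le m^m$ we have $\mathcal L_t<0$, and site $Z$ of gadget $1$ has no center within $H-1$. There is a finite time $T$ from which on all gadgets are released and $s_t\le10\rho^2$.

**Proof.** *Variance.* An armed gadget contributes at least $1-O(1/H)$ to the lower bound in (4).

For the upper bound, consider a time $t\ge2$ and a gadget that is waiting or in one of the two intermediate steps of Proposition 3(c). Its load points give non-negligible responsibility only to centers within $H+1$. Its switch points do so only to centers within $m^4$. It thus contributes at most $1+O(1/H)$. A released gadget contributes $O(Wa^2)=O(m^{-37})$, and the background at most $9\rho^2$ plus a negligible term. Hence
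$$\begin{aligned}s_t&\ge\#\{\text{armed at }t\}-o(g)&&(t\ge1),\\ s_{t+1}&\le\#\{\text{not released at }t\}+o(g)&&(t\ge2).\end{aligned}\tag{7}$$
Allowing distance $3H+1$ for $Z$ gives $s_1,s_2\le6m$. So $s\le m^7$ is maintained.

*Order of events.* We postpone checking the conditions on inner proportions. Let $t_j$ be the first time $t\ge1$ at which gadget $j$ is not armed, and let $b_j$ be its spread. While gadgets $1,\dots,j$ are armed, (7) and Proposition 3(a) give
$$b_j^+\le e^{2g}b_j,\qquad b_i^+\le e^{-1/(2m)}b_i\quad(i<j).\tag{8}$$
Thus gadget $j$ is the first of them that can cease to be armed, and only through $b_j>\eta/4$. Proposition 2 and (8) give $t_m>m^3$.

Put $r_{m+1}=2$. Suppose inductively that the gadgets above $j$ are released at time $r_{j+1}$, and that gadgets $1,\dots,j$ have been armed until then. For $t>r_{j+1}$ we have $s_t\le j+o(g)$, so $b_j>0$ grows by a factor of at least $e^{g/2}$ per step. Hence $t_j$ is finite. At time $t_j$ the gadget is waiting, and $d\ge\eta\gamma/(8\rho)\ge\gamma$.

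By Proposition 3(b), $b_j$ and $d$ continue to grow by at least this factor. A waiting gadget has $b_j\le2\beta$, so case (c) must occur. The gadget is released at a time $r_j=t_j+O(g^{-1}\log m)$.

For $j\ge2$, (8) gives
$$b_{j-1}(t_j)\le(\eta/4)\,e^{-(t_j-1)/(2m)}.\tag{9}$$
Between $t_j$ and $r_j$ this spread grows by at most $m^{O(1)}$. Since $t_j>m^3$, gadgets $1,\dots,j-1$ remain armed. This completes the induction.

*Proportions.* Each sequence $b_j(t)$ first decreases geometrically, then stays below $\eta$ for $O(g^{-1}\log m)$ steps, and then increases geometrically up to at most $2\beta$. Its partial sums are therefore $O(\beta/g)$. By Proposition 3(b), the ratios of inner proportions stay $1+o(1)$ while the gadget waits. The inner centers jointly hold the switch, so all of them stay sound. The postponed conditions are thus never the first to fail.

*Time.* By (8) and (9),
$$t_{j-1}-1\ge\frac{t_j-1}{4mg}=\frac{m^2}{4}(t_j-1).$$
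So $t_1>m^m$. Before $t_1$ we have $s_t\ge1/3$, hence $\mathcal L_t<0$, and $z\le2H$ in gadget $1$. Finally take $T=r_1+1$. □

The run is only delayed. It does eventually reach a good solution.

**Proposition 5.** (a) For all sufficiently large $t$, every site has a center within $2\rho$.

(b) Let $\tau=\rho/\log m$, and suppose the background points have empirical variance $(1+o(1))\tau^2$. If the proportions are fixed, suppose also that all but $o(C)$ centers start at the background. Then $\mathcal L_t\ge-\frac12\log(2\pi e\tau^2)-o(1)$ for all $t\ge T$.

**Proof.** (a) Only the switches remain to be treated. Fix one, let $t\ge T$, and shift coordinates so that $A=0$ and $B=R$. The switch retains between $2$ and $2m$ distinct centers, all in $[-2\rho,R+2\rho]$. Put $\theta=m^{-4}$.

After each step, the center that had the largest share of $B$ is sound and lies at some $\mu\ge\epsilon R/(4m)$. If $|x|\le\theta$ and $y\in B$, then
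$$(y-x)^2-(y-\mu)^2\ge1/(10m).$$
On the other hand, points of $A$ have $\kappa(y-x)/p(y)\ge e^{-2\theta^2/s}$. As $s\le10\rho^2$, the mass $\nu_x(B)$ is negligible. So a center that comes within $\theta$ of $A$ is *captured*: from the next step on, it stays within $2\rho$ of $A$. The same argument applies with $A$ and $B$ exchanged.

Suppose two centers are never captured. Between them $M(x)\in(\theta,R-\theta)$, so $V(x)\ge\theta^2/2\ge2s$. Their distance would double in every step, which is impossible. Hence at most one center is never captured.

Now suppose $A$ captures a center $c$ but $B$ captures none; the other case is identical. Once all captures have occurred, the sound center $\mu$ above must be the uncaptured center $f$, and it receives all but a negligible part of $B$. To avoid capture, it must keep total responsibility $m^{-O(1)}$ for $A$. For $y\in A$, however,
$$q_c(y)\ge\pi_c\,e^{\theta^2/(4s)}q_f(y).$$
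So $\frac1N\sum_nq_c(y_n)\ge2N\pi_c$ in every step. This is impossible for $\pi_c=1/C$. For learned proportions it would make $\pi_c$ unbounded.

(b) By (3), the spread of the background centers is multiplied by at most $2\rho^2/s_t$ per step. Since $s_t\ge1/3$ for $t\le T-4$, the spread is negligible at time $T-3$. While it is negligible, (4) gives $s_t\ge(1-o(1))\tau^2$. It therefore stays negligible up to time $T$, and these centers are then negligibly far from the background mean. Now (4) gives $s_T=(1+o(1))\tau^2$.

The background centers have total proportion $1-o(1)$, so $\log p$ averages $-\frac12-o(1)$ over the background. The other points form a fraction $O(m^{-40})$ of the data and satisfy $\log p\ge-\sqrt m-2a^2/s_T\ge-m^{25}$. Insert this into (1) and use the monotonicity of EM. □

## 4. Applications of Theoretical Results

We first show that neither the sample nor the start has to be chosen by an adversary.

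**Corollary 1.** There is a GMM on the line with $4m+1$ components of common variance $\tau^2$, whose means are at least $m^{11}\tau$ apart, and whose inverse weights and diameter in units of $\tau$ are polynomial in $m$, with the following property.

Draw $N=m^{110}$ samples. Start exact EM, with fixed or learned proportions, from $C=2m^{42}$ data points chosen uniformly without replacement, equal proportions, and $s_0$ equal to the variance of the data. Let $\mathcal L^*$ be the log-likelihood of the generating parameters. With probability $1-o(1)$:

(a) For all $t\le m^m=\exp(N^{\Omega(1)})$, we have $\mathcal L_t\le\mathcal L^*-9\log m$, and some true mean has no center within $m^{31}\tau$.

(b) For all sufficiently large $t$, we have $\mathcal L_t\ge\mathcal L^*-o(1)$, and every true mean has a center within $2\tau\log m$.

**Proof.** Use the sites and weights of Section 3 with $\tau=\rho/\log m$. A point lies farther than $\rho$ from its site with probability at most $2e^{-(\log m)^2/2}$. Since $Nw(\rho/H)^2=m^2/2$, Chernoff's bound controls all counts. So the data are regular with probability $1-o(1)$.

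The initial centers are themselves independent draws from the mixture. The expected number at sites $B,Y,Z$ is $3mwC=3/m$. The number at each $A$ is binomial with mean $(1-\epsilon)m$. The expected number of pairs at a common $A$ that are closer than $\gamma$ is $O(m^3\gamma/\tau)=o(1)$. The data variance lies between $1$ and $O(mW\cdot m^2H^2)=O(m^6)$. So the start is regular with probability $1-o(1)$.

By the law of large numbers, the hypotheses of Proposition 5(b) hold and $\mathcal L^*=-\frac12\log(2\pi e\tau^2)+o(1)$. Apply Propositions 4 and 5. □

For $k$-means-$C'$ we need a different gadget. A point that selects only part of a tight group would pull the group apart. We prevent this until the last moment and use the change of a selected set as the trigger.

**Proposition 6.** Fix $C'\ge2$. There are $N=m^{27}$ points in $[0,2m^{12}]$ and a start with $C=(2m+1)C'$ centers such that the following holds whenever each point is moved by at most $m^{-16}$. The $k$-means-$C'$ algorithm has $\mathcal F_t\le\mathcal L_t<0$ for $t\le m^m$, and $\mathcal F_t\ge\log m-O(1)$ for all large $t$.

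**Proof.** Constants may depend on $C'$. Keep $g$ and $v_j$, and now put
$$\eta=m^{-14},\quad\rho=m^{-16},\quad n_0=m^{18},\quad n_1=8m^9,\quad h=m^9/4,\quad a_j=\sqrt{n_0v_j}.$$
Then $2n_1h^2=N$ and $4h\le a_j\le2m^{9.5}$. Gadget $j$ has origin $jm^{11}$ and five sites:

| site | position | points |
|---|---|---|
| $A$ | $-a_j/n_0$ | $n_0$ |
| $B$ | $a_j$ | $1$ |
| $Y$ | $2a_j+\eta-h$ | $n_1$ |
| $Z$ | $2a_j+\eta+h$ | $n_1$ |
| $X$ | $2a_j+\eta+2h+1/m$ | $1$ |

The switch $\{A,B\}$ again has mean $0$ and variance $v_j$. Start with $C'$ distinct inner centers in $[0,\rho]$, a center $z=2a_j+\eta$, and $C'-1$ *spare* centers at $X$. The remaining points and $C'$ centers lie at the global origin. Let $s_0=m$. As long as the centers of each gadget stay in $[-1,3a_j]$, every point selects centers of its own gadget (or of the background) only, so this remains true.

*Armed gadgets.* Call a gadget armed if its inner centers are within $4C'\eta$ of $0$ and are the ones selected by $B$, while $z$ and the spares are within $2\rho$ of their initial positions.

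In this state the switch selects exactly the inner centers, and $Y,Z,X$ select exactly the other centers. For $s\le2m$, up to negligible errors, $z$ receives the load and the spares share $X$. These centers therefore stay in place.

The inner centers perform an exact EM step on the switch. For $s\ge1/3$ the argument for (5) applies, because $a_j\eta=o(g)$. So $b^+=(1+o(g))\,b\,v_j/s$. An average of the new inner centers with asymptotically equal weights is within $\rho$ of $0$. They thus lie within $b^++\rho$ of $0$, and $\ell^+\le\rho-b^+/(2C')$. Consequently the gadget stays armed if $b^+\le\eta/4$, and it cannot stay armed if $b^+\ge3C'\eta$.

*Release.* Consider the first time $t$ at which the gadget is not armed. In the cascade $b$ grows by at most $e^{2g}$ per step, so the inner centers are still within $4C'\eta$ of $0$. Hence $B$ now selects $z$, and gives it responsibility $(1+o(1))/C'$. This moves $z$ to the left by an amount between $1/(20C')$ and $\sqrt m$.

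At time $t+1$, the site $Z$ is therefore nearer to the spares than to $z$, by at least $1/(30C')$. It passes to them, up to a negligible part, while $z$ keeps $Y$. At time $t+2$, each of $A,Y,Z$ has a center within $m$. Call such a gadget released.

Release is permanent. Points of $A,Y,Z$ give negligible responsibility to centers farther than $m^2$. The center with the largest share of one of these sites receives at least $n_1/(2C')$ of its points, a negligible amount of the other two, and at most the single points $B$ and $X$. It moves to within $O(a_j/n_1)\le m$ of the site.

*The cascade.* In (4), an armed gadget contributes at least $1-O(m^{-8})$. An unreleased gadget contributes at most $1+O(m^{-8})$. A released gadget contributes $O((n_0m^4+a_j^2)/N)=O(m^{-5})$. So (7) holds, and with it the bounds on $s$ assumed above.

Equations (8) and (9) follow as before, now with $r_j=t_j+2$, and again $t_m>m^3$. Thus $t_1>m^m$, and eventually all gadgets are released and $s_t=O(m^{-4})$. Both claims follow from (2). □

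**Corollary 2.** Consider the smoothed model on $[0,1]$. For $C'=1$, the expected settling time is polynomial in $N$ and $1/\delta$.

For every fixed $C'\ge2$, and for exact EM with fixed or learned proportions, there are instances with $C=\Theta(m)$ and $N=m^{O(1)}$ such that, for every $0<\delta\le m^{-34}$, the settling time exceeds
$$m^m=C^{\Omega(C)}$$
with probability $1-o(1)$. The start does not depend on the perturbation.

**Proof.** The first claim follows from the bound of Manthey and Röglin (2009).

For fixed $C'$, use Proposition 6. For exact EM, use the sites of Section 3 with their exact multiplicities. Start with one background center, four centers spaced by $\gamma$ at each $A$, and $s_0=1$. Then $C=4m+1$, and Proposition 4 and (2) give $\lim_t\mathcal L_t\ge9\log m-O(1)$.

Both instances lie in $[0,21m^{23}]$. The algorithms commute with rescaling, which preserves differences of $\mathcal F$. In the original units the noise has standard deviation at most $21m^{-11}$ for exact EM and $2m^{-22}$ for fixed $C'$. With probability $1-o(1)$, no point moves by more than the respective $\rho$. □

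These constructions use exact arithmetic, since centers come extremely close to each other. For learned proportions, Supplement A removes this dependence.

## 5. Conclusion

The polynomial smoothed complexity of $k$-means does not extend to $k$-means-$2$ or to exact EM. Lücke and Forster observed that the center updates decouple from the variance only for $C'=1$. Our constructions exploit this coupling: the shared variance lets distant groups of centers delay one another. A rule that stops on small improvements would end these runs on a plateau, far below the likelihood they would later reach.

We have not optimized the exponents, and the instances are far too large to simulate. The mixture in Corollary 1 has very unequal weights, and the random start misses its lightest components. It therefore does not conflict with guarantees that need an initial center in every component (e.g., Dasgupta and Schulman, 2007). We leave open $k$-means++ seeding and mixtures with a separate variance for each component.

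## Supplement A. Generalization to inexact updates

The elapsed time can also be stored in a vanishing mixing proportion. Noise on the centers does not erase it.

**Proposition 7.** Put $\rho=m^{-19}$. There are $N=2m^{60}$ points in $[0,m^{32}]$ and a start with $C=7m+1$ centers with the following property. Move each point by at most $\rho$ and run EM with learned proportions. After each iteration, let an adversary move every center by at most $\rho$, and multiply $s$ and each proportion by a factor in $[e^{-\rho},e^\rho]$, keeping $\sum_c\pi_c=1$. Then
$$\mathcal L_t\le\liminf_{t'\to\infty}\mathcal L_{t'}-1/20\qquad\text{for all }t\le m^{m/2}.$$

**Proof.** Keep $g=m^{-3}$ and put
$$\epsilon=m^{-12},\quad\eta=m^{-17},\quad H=m^{30},\quad\Lambda=\log(1/\epsilon),$$
$$v_j=(4m+j)(1+g),\qquad R_j=\sqrt{2\Lambda v_j}=o(m).$$
Gadget $j$ has $1/\epsilon-1$ points at $A=\epsilon R_j$. It has one point at each of $B=-(1-\epsilon)R_j$, $Y=H$ and $Z=3H-2\eta$. Its three centers start at $\ell=B$, $u=0$ and $z=2H-\eta$. Define $b=R_j\pi_\ell/\pi_u$.

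Add $4m$ permanent loads, each consisting of two points at distance $2H$ with one center midway. Space all origins $20H$ apart. Put the remaining points and one center at $0$. Start with $s_0=5m$, with $b=\rho$ in each gadget, and with equal proportions for all centers other than the $\ell$. Shielding works as in Section 3.

Call a gadget waiting if $|\ell-B|\le m^{-5}$, $|u|\le2\eta$, $b\le3\eta$, $z\in[2H-\eta-4\rho,3H]$, and $u,z$ are sound. Armed and released are defined as in Section 3, with tolerance $3\rho$ in the latter. The bounds (7) hold with $4m$ added to their right sides. Suppose gadget $j$ waits and all lower gadgets are armed. Then $3/4\le v_j/s\le1+1/m$, so
$$E:=e^{R_j^2/2s}=\epsilon^{-v_j/s}\in[m^9,2m^{12}].$$

*One step.* The responsibility of $\ell$ for $B$ is $(1+o(g))bE/R_j$. Its total responsibility for $A$ is smaller by a factor $O(\epsilon^{-1}E^{-2})=O(m^{-6})$. The load is shielded from it. Thus $\ell$ stays within $m^{-5}$ of $B$. The total responsibility of $u$ is $(1+o(g))/\epsilon$. Including the adversary's errors, we get
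$$b^+=b\exp\big(\Lambda(v_j/s-1)+o(g)\big).\tag{10}$$
The part of the switch left to $u$ has mean $(1+o(1))b^++O(\rho)$. So $u^+$ has this value if the gadget is armed, and at least this value otherwise. The bounds on $z^+$ from Proposition 3 are unchanged. An armed gadget therefore stays armed while $b^+\le\eta/4$, and a waiting gadget stays waiting while $u^+\le2\eta$.

*Release.* Suppose $u^+>2\eta$ and $b\ge\eta/4$. Then $\pi_\ell^+\ge m^{-O(1)}$. In the next step $\ell$ is nearest to $B$, so it remains sound. In that step $u$ takes $Y$ and moves beyond $\epsilon H/2$, while $z$ moves to $Z$. Permanent release follows as in Proposition 3(c).

*The cascade.* By (10), the factors in (8) become $e^{2\Lambda g}$ and $e^{-\Lambda/(6m)}$. After time $r_{j+1}$, the value $b_j$ grows by at least $e^{\Lambda g/2}$ per step. Hence $t_m\ge m^3/13$ and $r_j-t_j=O(1/(\Lambda g))$. The induction of Proposition 4 now releases every gadget and gives
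$$t_{j-1}-1\ge(m^2/12)(t_j-1).$$

At least $m/2$ gadgets are thus armed for $t\le m^{m/2}$. The mean squared distance $Q$ to the nearest center is then at least $4.5m-o(1)$. Since $\frac1N\sum_n\log p(y_n)\le-Q/(2s)$, equation (1) gives $\mathcal L_t\le-\frac12\log(2\pi eQ)$.

After all releases, both $s$ and $Q$ equal $4m+o(1)$. All centers are sound, and the background has proportion $1-o(1)$ and all but a fraction $O(m^{-47})$ of the points. So $\mathcal L_t\ge-\frac12\log(2\pi e\cdot4m)-o(1)$. The difference is at least $\frac12\log\frac98-o(1)>1/20$. □

These errors cover storing the parameters in floating point with $O(\log m)$ mantissa bits and an unrestricted exponent. They do not cover a fixed positive lower bound on the proportions.
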